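\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ts}{\widetilde{s}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\reg}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Reinforcement Learning in Feature Space:\\ A Short Proof of the MatrixRL Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MatrixRL algorithm of Yang and Wang learns an episodic Markov decision process whose transition model is bilinear in known features. Their main theorem bounds its regret by $O(H^2d\log T\sqrt T)$, where $H$ is the horizon, $d$ the number of features and $T$ the number of steps. We prove this theorem, for the same algorithm and confidence radius, from two short lemmas. The concentration step is one tangent inequality for a convex potential, followed by Hoeffding's lemma for a scalar variable. The proof gives $H^{3/2}$ in place of $H^2$, and a few more lines give $H$. It also yields the two companion theorems of Yang and Wang, on weaker feature regularity and on kernels, in corrected form. Examples show that corrections are needed.
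\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent must collect reward in a Markov decision process (MDP) while it is still finding out how that process moves. The cost of this ignorance is called regret. Without structure, regret grows with the number of states and actions. \citet{yw} removed that dependence when the transition model has the form
\[
P(\ts\mid s,a)=\phi(s,a)^\top M^*\psi(\ts),
\]
with known features $\phi\in\RR^d$, $\psi\in\RR^{d'}$ and an unknown core matrix $M^*$. Their algorithm, MatrixRL, plans optimistically over a ball around a ridge estimate of $M^*$.

The hard part of the analysis is to show that the ball contains $M^*$. The matrix has $dd'$ entries, yet the squared radius is only of order $d\log T$. A scalar confidence bound applied to each column loses a factor $d'$. The original analysis takes eleven lemmas and Freedman's inequality. We ask:
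\[
\text{\it How little is needed to prove the MatrixRL regret bound?}
\]

\subsection{Our Approach and Main Results}

We follow one quantity, the squared estimation error minus a multiple of the log-determinant of the design matrix. It is convex in that matrix. The tangent inequality at the \emph{updated} matrix shows that one observation raises it by at most $2u^\top\eta-\|u\|^2$, where $\eta$ is the noise and $u$ is known before the noise is drawn. So only a single scalar projection of the noise matters, whatever $d'$ is, and the term $-\|u\|^2$ pays for its fluctuations.

Theorem~\ref{thm:main} below is the headline result of \citet[Theorem~2]{yw}, with the bound
\[
O\big(H^{3/2}d\log T\sqrt T\big).
\]
Its complete proof is in Appendices~\ref{sec:good}--\ref{sec:main}. Beyond linear algebra, it uses the concavity of $\ln\det$, Hoeffding's lemma and Markov's inequality. It needs no variance estimate, truncation, union bound, maximal inequality, Gaussian mixture or vector concentration theorem. The elliptical potential lemma and its episodic version shrink to one comparison of determinants.

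Theorems~\ref{thm:weak} and~\ref{thm:kernel} are corrected forms of their Theorems~1 and~3, and follow from the same proof. All comments on the statements of Yang and Wang refer to the May 2019 arXiv version.

\subsection{Related Literature}

The proof of Yang and Wang adapts that of \citet{dani} for linear bandits. It derives a recursion for the estimation error and discards a negative term. It then truncates the martingale, bounds its variance, applies Freedman's inequality and a union bound, and removes the truncation by induction. We start from the same error process and keep the negative term, which makes all of these later steps unnecessary.

\citet{pacchiano} analyze MatrixRL again and reduce the horizon dependence to $H\sqrt T$ with a lazy determinant lemma. Their Frobenius radius carries an extra $\sqrt{d'}$, as does a column-by-column use of the mixture bound of \citet{ay11}. \citet{co} treat a kernel model, with a squared radius containing the product of a log-determinant and another logarithm. \citet{lin} use a Frobenius ball for one-hot next-state features. \citet{jin} analyze a model-free algorithm by covering its value functions.

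General concentration results offer other routes. \citet{mgr} give a short proof for scalar noise that rests on the Hilbert-space inequality of \citet{pinelis}. \citet{janz} and \citet{oliveira} treat general Hilbert-valued increments. The argument here imports no result of this kind.

The ideas closest to ours come from online linear regression. A quadratic form minus a log-determinant is the potential behind the forecaster of \citet{vovk} and \citet{aw}; \citet{frs} study it as a Burkholder function. The passage from regret inequalities to confidence bounds is developed by \citet{ay12} and \citet{rs}. In particular, \citet{chen} obtain self-normalized bounds for scalar noise from a regression regret bound and an exponential supermartingale. Lemma~\ref{lem:conc} is a matrix form of that argument, in which the forecaster, its regret bound and the conversion are replaced by one tangent inequality. Optimism and telescoping are standard \citep{jaksch,azar}, as is charging confidence widths to a determinant \citep{dani}. Our contribution is the short proof that results, together with the corrections in Appendix~\ref{sec:examples}.

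\section{Problem Formulation}

An episodic MDP has states $\cS$, actions $\cA$, a known reward $r(s,a)\in[0,1]$ and unknown transitions $P$. Each of $N$ episodes starts at $s_0$ and lasts $H$ steps, and $T=NH$. Stage $h$ of episode $n$ is time $t=(n-1)H+h$. At that time the agent plays $a_t$ in state $s_t$ and observes $\ts_t\sim P(\cdot\mid s_t,a_t)$. If $h<H$, then $s_{t+1}=\ts_t$. Let $\cF_t$ be the history just before $\ts_t$ is drawn. Like Yang and Wang, we write sums over states and take maxima over actions to be attained.

Put $Pv(s,a)=\sum_{\ts}P(\ts\mid s,a)v(\ts)$. The optimal values satisfy $V^*_{H+1}=0$ and $V^*_h=\max_a(r+PV^*_{h+1})\in[0,H]$. The regret is
\[
\reg(T)=\EE\Big[NV_1^*(s_0)-\sum_{t=1}^T r(s_t,a_t)\Big].
\]
An unmarked norm is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{assumption}[Bilinear Transitions]\label{as:core}
There are known features $\phi(s,a)\in\RR^d$ and $\psi(s)\in\RR^{d'}$ and a matrix $M^*$ with $P(\ts\mid s,a)=\phi(s,a)^\top M^*\psi(\ts)$. The matrix $K_\psi=\sum_s\psi(s)\psi(s)^\top$ is invertible.
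\end{assumption}

Write $\Psi^\top v=\sum_s\psi(s)v(s)$, $\phi_t=\phi(s_t,a_t)$ and $y_t=K_\psi^{-1}\psi(\ts_t)$. Summing over the next state gives
\begin{equation}\label{eq:model}
Pv=\phi^\top M^*\Psi^\top v,
\qquad
\EE[y_t\mid\cF_t]=K_\psi^{-1}\sum_s\psi(s)\psi(s)^\top M^{*\top}\phi_t=M^{*\top}\phi_t .
\end{equation}

\section{RL Exploration in Feature Space}

\subsection{The MatrixRL Algorithm}

\paragraph{The ridge estimate.} For $0\le t\le T$ and a parameter $\beta>0$, let
\[
A_t=I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad
M_t=A_t^{-1}\sum_{i\le t}\phi_iy_i^\top,\qquad
B_t=\big\{M:\|A_t^{1/2}(M-M_t)\|_F^2\le\beta\big\}.
\]

\paragraph{Optimistic planning.} Episode $n$ uses the data up to time $\tau=(n-1)H$. Starting from $V_{H+1}=0$, the algorithm computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:Q}
Q_h(s,a)=r(s,a)+\max_{M\in B_\tau}\phi(s,a)^\top M\Psi^\top V_{h+1},
\qquad
V_h(s)=\Pi_{[0,H]}\big[\max_aQ_h(s,a)\big],
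\end{equation}
where $\Pi_{[0,H]}$ clips to $[0,H]$. At time $t=\tau+h$ it plays $a_t\in\arg\max_aQ_h(s_t,a)$. We write $w(s,a)=\|A_\tau^{-1/2}\phi(s,a)\|$, and omit the index $n$ from $\tau$, $Q_h$, $V_h$ and $w$.

\subsection{Regret Bounds for MatrixRL}

The following is Assumption~$2'$ of Yang and Wang.

\begin{assumption}[Feature Regularity]\label{as:reg}
For all $s$, $a$ and all bounded $v:\cS\to\RR$,
\[
\|M^*\|_F^2\le C_Md,\qquad
\|\phi(s,a)\|^2\le C_\phi d,\qquad
\|K_\psi^{-1}\psi(s)\|\le C_\psi',\qquad
\|\Psi^\top v\|\le C_\psi\|v\|_\infty .
\]
\end{assumption}

We take $C_\phi T\ge2$, so that the logarithm in their radius is bounded away from zero.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:core} and~\ref{as:reg} hold, and let $\beta=c\,(C_M+{C_\psi'}^2)\,d\ln(C_\phi T)$ with $c\ge12$. Then MatrixRL satisfies
\[
\reg(T)\le5\sqrt c\cdot C_\psi\sqrt{C_M+{C_\psi'}^2}\cdot\ln(C_\phi T)\cdot dH^{3/2}\sqrt T .
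\]
\end{theorem}

Yang and Wang print $C_\psi$ inside the square root in their statement, and outside it in their proof. The latter is the correct form, as a change of scale shows (Appendix~\ref{sec:examples}).

They also consider a weaker condition on $\Psi$, with a different ball.

\begin{theorem}\label{thm:weak}
In Theorem~\ref{thm:main}, weaken the last condition of Assumption~\ref{as:reg} to $\|\Psi^\top v\|_\infty\le C_\psi\|v\|_\infty$. Let $D=\max(d,d')$, and replace $B_\tau$ in \eqref{eq:Q} by
\[
B'_\tau=\Big\{M:\sum_{j=1}^{d'}\|A_\tau^{1/2}(M-M_\tau)e_j\|\le\sqrt{D\beta}\Big\}.
\]
Then the regret is at most $\sqrt D$ times the bound of Theorem~\ref{thm:main}.
\end{theorem}

For $d'\le d$ this gives the $d^{3/2}$ rate of their Theorem~1. As printed, that theorem sums over rows instead of columns and places no limit on $d'$. Appendix~\ref{sec:examples} shows that both points must be changed.

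\paragraph{Proof sketch.} If $M^*\in B_\tau$, optimism bounds the regret of the episode by its widths $w(s_t,a_t)$. Each width is controlled by the growth of $\ln\det A_t$ during that episode, and these increments telescope. The potential shows that $M^*\notin B_\tau$ is unlikely. Since regret is an expectation, it suffices to know this for each episode separately.

\paragraph{Closed-form bonuses.} The proof also covers the update
\begin{equation}\label{eq:closed}
Q_h=r+\phi^\top M_\tau\Psi^\top V_{h+1}+2C_\psi H\sqrt\beta\,w,
\end{equation}
with twice the bound of Theorem~\ref{thm:main}. Under the weaker condition, use $\sqrt D\,C_\psi$ in place of $C_\psi$.

\paragraph{Dependence on the horizon.} In all our bounds, $H^{3/2}$ can be replaced by $2H$ (Appendix~\ref{sec:variants}).

\section{RL Exploration in Kernel Space}

\subsection{Kernelization of MatrixRL}

Now let $\phi,\psi$ be the feature maps of kernels $k_\phi,k_\psi$, possibly of infinite dimension, with $K_\psi=I$. Write $x_i=(s_i,a_i)$. For $i,j\le\tau$ set
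\[
\bK[i,j]=k_\phi(x_i,x_j),\qquad \bk_x[i]=k_\phi(x_i,x),\qquad \overline{\bK}[i,s]=k_\psi(\ts_i,s).
\]
The kernel algorithm replaces the first equation of \eqref{eq:Q} by
\begin{equation}\label{eq:kernel}
Q_h(x)=r(x)+\bk_x^\top(I+\bK)^{-1}\overline{\bK}V_{h+1}
+2C_\psi H\sqrt\beta\,\sqrt{k_\phi(x,x)-\bk_x^\top(I+\bK)^{-1}\bk_x}.
\end{equation}

\subsection{Regret Bound for Kernelized MatrixRL}

Let $\td\ge1$ bound the effective dimension: the Gram matrix $\bK_X$ of any list $X$ of $T$ state-action pairs satisfies $\ln\det(I+\bK_X)\le\td\ln(1+T)$. Let $\|P\|$ be the norm of $P$ in the product of the two kernel spaces, that is, the Hilbert--Schmidt norm of its core $M^*$.

\begin{theorem}\label{thm:kernel}
Suppose that $\|P\|<\infty$, that $K_\psi=I$, and that $\|\Psi^\top v\|\le C_\psi\|v\|_\infty$ for all bounded $v$. Let $\gamma=\td\ln(1+T)$ and $\beta\ge\|P\|^2+6\gamma$. Then the kernel algorithm satisfies
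\[
\reg(T)\le4C_\psi H^{3/2}\sqrt{2\beta\gamma T}+1 .
\]
For the smallest such $\beta$, this is $O\big(C_\psi(1+\|P\|)\,\td H^{3/2}\sqrt T\ln(1+T)\big)$.
\end{theorem}

Theorem~3 of Yang and Wang assumes the inequality for $\Psi^\top v$ only when $v$ lies in the kernel space, and has $\|P\|$ in place of $1+\|P\|$. Neither can be kept (Appendix~\ref{sec:examples}). The term $\|P\|^2$ in $\beta$ is as in their proof.

\section{Summary}

The regret bound of MatrixRL follows from two facts. When the ball contains the core matrix, the regret of an episode is controlled by the growth of a log-determinant. When a multiple of that log-determinant is subtracted from the estimation error, what remains has a bounded exponential moment. Neither fact involves the dimension of the next-state features, so one proof serves for both features and kernels.

\clearpage
\appendix

\section{Analysis and Proofs}

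Write $\sigma=C_\psi'$, $b=2C_\psi H\sqrt\beta$ and $\gamma=2d\ln(C_\phi T)$. The two lemmas use the choice of parameters only through
\begin{equation}\label{eq:par}
\ln\det A_T\le\gamma,\qquad \beta\ge\|M^*\|_F^2+6\sigma^2\gamma,\qquad b\ge H.
\end{equation}
We verify these inequalities in Appendix~\ref{sec:main}.

\subsection{Regret Under the Good Event}\label{sec:good}

Let $\EE_n$ denote expectation given the first $n-1$ episodes, and let $\Delta_n=\ln\det A_{\tau+H}-\ln\det A_\tau\ge0$.

\begin{lemma}\label{lem:episode}
If $M^*\in B_\tau$, then
$\displaystyle V_1^*(s_0)-\EE_n\sum_{t=\tau+1}^{\tau+H}r(s_t,a_t)\le bH\,\EE_n\sqrt{2\Delta_n}$.
\end{lemma}

\begin{proof}
Every $M\in B_\tau$ has $\|A_\tau^{1/2}(M-M^*)\|_F\le2\sqrt\beta$, and $\|\Psi^\top V_{h+1}\|\le C_\psi H$. Since $M^*$ is itself a candidate in \eqref{eq:Q}, identity \eqref{eq:model} and Cauchy--Schwarz give
\begin{equation}\label{eq:sandwich}
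0\le Q_h-r-PV_{h+1}\le b\,w .
\end{equation}
By the left inequality, $Q_h\ge0$, and $V_{h+1}\ge V_{h+1}^*$ implies $V_h\ge V_h^*$. Hence $V_1\ge V_1^*$.

Put $t=\tau+h$ and $w_t=w(s_t,a_t)$. The greedy choice gives $V_h(s_t)=\min(H,Q_h(s_t,a_t))$. Telescoping, and then using $r+PV_{h+1}\ge0$ and the right inequality, we get
\begin{equation}\label{eq:tele}
V_1(s_0)-\EE_n\sum_hr(s_t,a_t)
=\EE_n\sum_h\big[V_h(s_t)-(r+PV_{h+1})(s_t,a_t)\big]
\le\EE_n\sum_h\min(H,bw_t).
\end{equation}
Finally, $A_{\tau+H}\succeq A_\tau+\phi_t\phi_t^\top$, so $\Delta_n\ge\ln(1+w_t^2)\ge\frac12\min(1,w_t^2)$. As $b\ge H$, each term of the last sum is at most $b\sqrt{2\Delta_n}$.
\end{proof}

\subsection{Concentration}

We use Hoeffding's lemma: a real random variable with $|X|\le R$ has $\EE e^{X-\EE X}\le e^{R^2/2}$ \citep{hoeffding}.

\begin{lemma}\label{lem:conc}
For each fixed $t\le T$, $\PP[M^*\notin B_t]\le e^{-\gamma}$.
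\end{lemma}

\begin{proof}
Let $\eta_t=y_t-\EE[y_t\mid\cF_t]$, so that $\|\eta_t\|\le2\sigma$. By \eqref{eq:model}, the matrix $Y_t=A_t(M_t-M^*)$ satisfies $Y_0=-M^*$ and $Y_t=Y_{t-1}+\phi_t\eta_t^\top$. Define
\[
F(A,Y)=\tr(Y^\top A^{-1}Y)-4\sigma^2\ln\det A,\qquad F_t=F(A_t,Y_t).
\]
The function $F$ is convex in $A\succ0$, because its first term equals $\max_U\tr(2U^\top Y-U^\top AU)$ and $\ln\det$ is concave. Its gradient in $A$ is $-A^{-1}YY^\top A^{-1}-4\sigma^2A^{-1}$.

Put $u=Y_{t-1}^\top A_t^{-1}\phi_t$ and $\ell=\phi_t^\top A_t^{-1}\phi_t$. Since $A_{t-1}=A_t-\phi_t\phi_t^\top$,
\begin{align*}
F_{t-1}&\ge F(A_t,Y_{t-1})+\|u\|^2+4\sigma^2\ell &&\text{(tangent at $A_t$)},\\
F_t&=F(A_t,Y_{t-1})+2u^\top\eta_t+\|\eta_t\|^2\ell &&\text{(expanding the square)}.
\end{align*}
Therefore $F_t-F_{t-1}\le2u^\top\eta_t-\|u\|^2$.

The vector $u$ is determined by $\cF_t$. Hoeffding's lemma with $X=u^\top y_t/\sigma^2$ and $R=\|u\|/\sigma$ thus gives $\EE[e^{(F_t-F_{t-1})/(2\sigma^2)}\mid\cF_t]\le1$. Iterating, $\EE e^{(F_t-F_0)/(2\sigma^2)}\le1$, where $F_0=\|M^*\|_F^2$.

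The first term of $F_t$ is $\|A_t^{1/2}(M_t-M^*)\|_F^2$. So if $M^*\notin B_t$, then $F_t>\beta-4\sigma^2\gamma\ge F_0+2\sigma^2\gamma$ by \eqref{eq:par}. By Markov's inequality this has probability at most $e^{-\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
An episode with $M^*\notin B_\tau$ costs at most $H$, and $\sum_n\Delta_n=\ln\det A_T\le\gamma$. The two lemmas and Cauchy--Schwarz give
\begin{equation}\label{eq:master}
\reg(T)\le bH\,\EE\sum_{n=1}^N\sqrt{2\Delta_n}+NHe^{-\gamma}\le b\sqrt{2\gamma HT}+Te^{-\gamma}.
\end{equation}

It remains to check \eqref{eq:par} and substitute. The AM--GM inequality gives $\det A_T\le(\tr A_T/d)^d\le(1+C_\phi T)^d\le e^\gamma$. The condition on $\beta$ holds because $\beta=\frac c2(C_M+\sigma^2)\gamma$ and $\gamma\ge d$. Taking $v\equiv1$ in \eqref{eq:model} gives
\begin{equation}\label{eq:one}
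1\le C_\psi\|M^{*\top}\phi_1\|\le C_\psi\min\big(\sigma,\;d\sqrt{C_MC_\phi}\big).
\end{equation}
Hence $b\ge H$, and also $Te^{-\gamma}\le\sqrt{T/C_\phi}\le dC_\psi\sqrt{C_MT}$. The term $b\sqrt{2\gamma HT}$ is exactly four fifths of the claimed bound, and $dC_\psi\sqrt{C_MT}$ is at most one fifth of it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak} and of the Variants}\label{sec:variants}

The formula for $Q_h$ entered the proof only through \eqref{eq:sandwich}. So \eqref{eq:master} holds for any $b$ and $\gamma$ satisfying \eqref{eq:par}, provided that $M^*\in B_\tau$ implies \eqref{eq:sandwich}.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Assumption~\ref{as:reg} holds with $\sqrt D\,C_\psi$ in place of $C_\psi$, and $B_\tau\subseteq B_\tau'$ by Cauchy--Schwarz. For $M,M^*\in B'_\tau$, summing over columns gives
\[
|\phi^\top(M-M^*)\Psi^\top V_{h+1}|\le2\sqrt{D\beta}\,w\,\|\Psi^\top V_{h+1}\|_\infty\le2\sqrt D\,C_\psi H\sqrt\beta\,w .
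\]
Thus \eqref{eq:sandwich} also holds with $\sqrt D\,C_\psi$ in place of $C_\psi$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Closed-form bonuses.} If $M^*\in B_\tau$, then $|\phi^\top(M_\tau-M^*)\Psi^\top V_{h+1}|\le C_\psi H\sqrt\beta\,w$. So \eqref{eq:closed} satisfies \eqref{eq:sandwich} with $b=4C_\psi H\sqrt\beta$.

\paragraph{Dependence on the horizon.} Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$, we have $\sum_hw_t^2\le e^{\Delta_n}-1$. If $\Delta_n\le1$, this is at most $2\Delta_n$, and the last sum in \eqref{eq:tele} is at most $b\sqrt{2H\Delta_n}$. At most $\gamma$ episodes have $\Delta_n>1$, and in each of them that sum is at most $H^2$. Regret never exceeds $T$, so
\[
\reg(T)\le b\sqrt{2\gamma T}+\min(T,H^2\gamma)+Te^{-\gamma}\le2b\sqrt{2\gamma T}+Te^{-\gamma},
\]
where we used $\min(T,H^2\gamma)\le H\sqrt{\gamma T}$ and $b\ge H$.

\section{Derivation of the Kernel Bound}

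Let $\Phi$ have rows $\phi_1^\top,\dots,\phi_\tau^\top$, so that $\bK=\Phi\Phi^\top$ and $A_\tau=I+\Phi^\top\Phi$. Multiplying by $A_\tau$ verifies
\[
A_\tau^{-1}\Phi^\top=\Phi^\top(I+\bK)^{-1},\qquad A_\tau^{-1}=I-\Phi^\top(I+\bK)^{-1}\Phi .
\]
Hence \eqref{eq:kernel} is the same update as \eqref{eq:closed}. The formula of Yang and Wang has an extra factor $\bK_\psi(\overline{\bK}\,\overline{\bK}^\top)^{-1}$ before $\overline{\bK}$, where $\bK_\psi[i,j]=k_\psi(\ts_i,\ts_j)$. When $K_\psi=I$ we have $\overline{\bK}\,\overline{\bK}^\top=\bK_\psi$, so this factor leaves $\overline{\bK}$ unchanged (with a pseudoinverse in the singular case).

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Both lemmas hold with Hilbert--Schmidt norms in place of Frobenius norms. Indeed, on each sample path every $A_t$ preserves the span of $\phi_1,\dots,\phi_T$ and is the identity on its orthogonal complement. The determinant comparison and the tangent inequality are therefore finite-dimensional statements, and the other steps use only inner products.

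Since $\psi(s)\psi(s)^\top\preceq K_\psi=I$, we may take $\sigma=1$. As in \eqref{eq:one}, $C_\psi\ge1$, so $b=4C_\psi H\sqrt\beta\ge H$. Also $\det A_T=\det(I+\bK_X)\le e^\gamma$, where $X$ lists the visited pairs. Thus \eqref{eq:par} holds. The claim is \eqref{eq:master} together with $Te^{-\gamma}\le1$.
\end{proof}

\section{Why the Printed Statements Need Correction}\label{sec:examples}

None of the proofs above depends on this appendix. Theorem numbers here are those of \citet{yw}.

\paragraph{The constants.} Take $H=2$ and two instances that differ only in which of two first actions leads to a reward of $1$. The first action is chosen without data, so any algorithm has regret at least $1/2$ on one of them.

Now replace $(\psi,M^*)$ by $(\lambda\psi,M^*/\lambda)$. The MDP is unchanged, $C_\psi$ is multiplied by $\lambda$, and $C_M+{C_\psi'}^2$ is divided by $\lambda^2$. The factor $\sqrt{C_\psi(C_M+{C_\psi'}^2)}$ printed in their Theorems~1 and~2 then tends to $0$ as $\lambda\to\infty$, which is impossible. The factor $C_\psi\sqrt{C_M+{C_\psi'}^2}$ is invariant. Likewise, passing to $(\lambda\phi,M^*/\lambda)$ divides $\|P\|$ by $\lambda$ while $\td=O(\ln\lambda)$. So the bound in their Theorem~3 cannot be proportional to $\|P\|$.

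\paragraph{Rows in place of columns.} Their Theorem~1 uses the ball in which the Euclidean norms of the \emph{rows} of $A_\tau^{1/2}(M-M_\tau)$ sum to at most $\sqrt{d\beta}$. Take $H=2$, $N=d^4$ and $\Psi=I$. The $d'=d$ states are $s_0$, a sink $z$, and $d-2$ good states. The reward is $1$ in good states and $0$ elsewhere. At $s_0$, action $a\in\{1,\dots,d-1\}$ has feature $e_a$. Action $1$ leads to a fixed good state, and the others lead to $z$. All remaining pairs have feature $e_d$ and lead to $z$. The weaker regularity assumption holds with all four constants equal to $1$.

If action $a$ has been played $N_a$ times at $s_0$, then
\[
Q_1(s_0,a)=p_a+\frac{\rho}{\sqrt{1+N_a}},\qquad p_a\in[0,1],\qquad\rho^2=d(d-2)\beta=\Theta(d^3\ln d).
\]
Suppose action $1$ is played more than $N/2$ times. At its last play, $Q_1(s_0,1)\le1+\rho\sqrt{2/N}=1+o(1)$. But some other action has $N_a\le N/(d-2)$, and so has value $\Omega(\sqrt{\ln d})$. For large $d$ this contradicts the greedy choice. The regret is therefore at least $d^4/2$, while the printed bound is $O(d^{7/2}\ln d)$.

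\paragraph{Large $d'$.} Take $H=d=2$ and $\Psi=I$. The states are $s_0$, a sink $z$ of reward $0$, and $g_0,\dots,g_m$ of reward $1$. Let $f$ equal $1$ at $g_0$, $m^{-1/2}$ at $g_1,\dots,g_m$, and $0$ elsewhere, and let $\varepsilon=1/(1+\sqrt m)$. At $s_0$, action $1$ has reward $0$, feature $\varepsilon e_1$ and next-state law $\varepsilon f$, while action $2$ has reward $1/2$. Every pair other than $(s_0,1)$ has feature $e_2$ and leads to $z$. Then $\|M^*\|_F^2=3$, and the weaker regularity assumption holds with constants independent of $m$.

Use the column ball of radius $\sqrt{d\beta}$, or the corresponding closed-form bonus. Until action $1$ is tried at $s_0$, we have $Q_1(s_0,1)=O(\varepsilon\sqrt\beta)$ and $Q_1(s_0,2)\ge1/2$. For any $N$ and large enough $m$, it is never tried, and the regret is $N/2$. So even with columns, their Theorem~1 fails for unrestricted $d'$.

\paragraph{The kernel assumption.} In the last MDP, take instead $\psi=(f/\sqrt2,\mathbf 1_z)$. Then $K_\psi=I$, $\|P\|^2=3$, and the effective dimension is at most $2$. Every $v=\alpha f+\alpha'\mathbf 1_z$ in the kernel space has squared norm $2\alpha^2+{\alpha'}^2\le3\|v\|_\infty^2$. The printed hypotheses of their Theorem~3 thus hold with $C_\psi=\sqrt3$. The same comparison of $Q$-values gives regret $N/2$ for large $m$. Hence it is not enough to assume the bound on $\Psi^\top v$ inside the kernel space.

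\end{document}
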